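# How Far Ahead Must a Prediction Divergence Criterion Look?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Prediction Divergence Criterion (PDC) of Guerrier and Victoria-Feser selects among nested regressions by comparing the predictions of each model with those of a slightly larger one. We determine the best performance available to criteria of this kind. We consider $K$ nested Gaussian linear models in a fixed order, with known variance and a correct largest model. A criterion may minimize any score, possibly randomized, of the difference between the predictions of models $j$ and $j+m$, where $m=K^{o(1)}$. It is judged by the worst-case ratio of its risk to that of the best model, with an additive allowance that is $K^{o(1)}$ and of larger order than $m$.

When the covariates enter in decreasing order of contribution, the optimal ratio is asymptotically $2/(2-\tau)$ for $\tau\le1$ and $2\tau$ for $\tau\ge1$, where $\tau=(\log\log K)/m$. Efficiency is therefore attainable exactly when $m/\log\log K\to\infty$. For arbitrary signals, the optimal ratio is asymptotically $\max(2,v)$, where $v-\log(1+v)=2(\log K)/m$, so efficiency is never attainable. Explicit criteria attain both bounds.

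## 1 Introduction

Many model selection procedures judge a model by what changes when a few covariates are added to it. The PDC of Guerrier and Victoria-Feser (2015) turns this idea into a criterion. For nested linear models with fitted values $\hat{\boldsymbol y}_0,\dots,\hat{\boldsymbol y}_K$, it minimizes

$$\|\hat{\boldsymbol y}_{j+m}-\hat{\boldsymbol y}_j\|_2^2+\lambda\sigma^2j \tag{1}$$

over $j$. Its authors recommend $m=1$ and report a smaller probability of overfitting than for Mallows' $C_p$. They also study loss efficiency when the coefficients stay fixed as the sample grows.

The $C_p$ is efficient in a stronger sense: its risk is close to that of the best model uniformly over all signals (Kneip, 1994). Can a PDC share this property after a change of penalty, of score or of the look-ahead $m$? The answer is not immediate, because the scores in (1) together use every covariate, although each one uses only $m$.

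In this paper, we find the exact asymptotic limits for all criteria that minimize a function of $j$ and $\hat{\boldsymbol y}_{j+m}-\hat{\boldsymbol y}_j$. We assume Gaussian errors with known variance, a fixed sequence of models whose largest member is correct, and $m=K^{o(1)}$. Table 1 summarizes the results. A signal is called *ordered* when the successive covariates make non-increasing contributions to the mean.

TABLE 1: *Asymptotically optimal worst-case risk ratio, as defined in (3), with $\tau=(\log\log K)/m$ and $v-\log(1+v)=2(\log K)/m$.*

| Look-ahead | Ordered signals | Arbitrary signals |
|---|---|---|
| $m=1$ | $2\log\log K$ | $2\log K$ |
| Any $m=K^{o(1)}$ | $2/(2-\tau)$ if $\tau\le1$; $2\tau$ if $\tau\ge1$ | $\max(2,v)$ |

For comparison, the ratio of (1) with $m=1$ is at least $K^{1/4-o(1)}$ for every $\lambda>0$, even on ordered signals. The PDC can thus be improved a great deal, but no one-step criterion has a bounded ratio.

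Section 2 establishes this fact about the PDC. Section 3 defines the class of criteria, and Section 4 gives the bounds and the criteria that attain them. Earlier work is reviewed in Appendix A. The proofs are in Appendix B and use the facts collected in Appendix C.

## 2 An Illustrative Example: Tuning the Penalty

SETTING A: *We observe $\boldsymbol y\sim\mathcal N(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I)$, where $\sigma$ is known and $\mathbf X$ is a non-random $n\times K$ matrix of rank $K$. Model $j\in\{0,\dots,K\}$ uses the first $j$ columns and has least squares fit $\hat{\boldsymbol y}_j$. Limits are taken as $K\to\infty$.*

Let $\boldsymbol u_1,\dots,\boldsymbol u_K$ be the Gram–Schmidt basis of the columns, and write

$$Z_l=\boldsymbol u_l^T\boldsymbol y/\sigma=\theta_l+\xi_l .$$

The $\xi_l$ are independent standard normal variables, and the *signal* $\boldsymbol\theta$ ranges over $\mathbb R^K$. The loss and risk of model $j$ are

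$$L(j)=\frac{\|\hat{\boldsymbol y}_j-\mathbf X\boldsymbol\beta\|_2^2}{\sigma^2}=\sum_{l\le j}\xi_l^2+\sum_{l>j}\theta_l^2,\qquad R(j)=j+\sum_{l>j}\theta_l^2 .$$

The oracle risk is $R^*=\min_jR(j)$. The ordered signals form the set $\Theta_\downarrow=\{|\theta_1|\ge\dots\ge|\theta_K|\}$, on which $R^*=\sum_l\min(1,\theta_l^2)$.

With $m=1$, the PDC selects the index $\hat\jmath$ minimizing $Z_{j+1}^2+\lambda j$. Every $\lambda>0$ fails on one of two ordered signals.

Suppose that $\lambda\ge K^{-3/4}$. Take $\theta_l^2=\lambda K/32$ for $l\le K/2$ and $\theta_l=0$ otherwise. With probability tending to one, $Z_1^2\le\lambda K/8$, which forces $\hat\jmath\le K/8$. The loss is then at least $\lambda K^2/128$, while $R^*\le K/2$. The ratio is at least of order $\lambda K\ge K^{1/4}$.

Suppose that $\lambda<K^{-3/4}$. Take $\boldsymbol\theta=\mathbf 0$ and $h=\lfloor K^{1/4}\rfloor$. The events

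$$\min_{l\le h}Z_l^2>3h^{-2}\qquad\text{and}\qquad\min_{h<l\le2h}Z_l^2\le h^{-2}$$

are independent, with probabilities bounded away from zero. Together they force $\hat\jmath\ge h$, since $2h\lambda\le2h^{-2}$. The risk is therefore at least of order $K^{1/4}$, although $R^*=0$.

## 3 The $m$-Step Class of Criteria

Let $\omega$ be an auxiliary random element, independent of $(Z_l)$, whose law does not depend on $\boldsymbol\theta$. It may contain the residuals of the largest model and external randomization. An *$m$-step criterion* computes scores

$$W_j=\phi_j(\hat{\boldsymbol y}_{j+m}-\hat{\boldsymbol y}_j,\omega),\qquad 0\le j\le K-m, \tag{2}$$

where the $\phi_j$ are arbitrary measurable real functions. It finds the smallest minimizer $J$ of $W_j$ and returns any statistic $\hat\jmath\in\{J,\dots,J+m\}$.

Thus $W_j$ is a function of $\omega$ and of *window $j$*, the vector $(Z_{j+1},\dots,Z_{j+m})$. The criterion is *increasing* if, for fixed $\omega$, each $W_j$ is a coordinatewise non-decreasing function of $|Z_{j+1}|,\dots,|Z_{j+m}|$. The class contains the following procedures.

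- The PDC (1), with arbitrary penalties and positive weights, and with the variance known or estimated from the largest model. These criteria are increasing.
- Forward rules that stop at the first window passing a test. Such windows get score $j$, and the others get $2K-j$.
- Backward rules that stop at the last significant window. Such windows get score $-j-1$, and the others get $0$.

The $C_p$ amounts to minimizing $\|\hat{\boldsymbol y}_K-\hat{\boldsymbol y}_j\|_2^2+2\sigma^2j$, so it looks ahead to the end of the sequence.

Given an allowance $r>0$ and a set $\Theta$ of signals, we define

$$\rho(\hat\jmath,\Theta)=\sup_{\boldsymbol\theta\in\Theta}\frac{\mathbb E\,L(\hat\jmath)}{R^*+r},\qquad \rho_m(\Theta)=\inf\rho(\hat\jmath,\Theta), \tag{3}$$

where the infimum is over all $m$-step criteria. A criterion is *efficient* on $\Theta$ if its ratio tends to one. The $C_p$ is efficient on $\mathbb R^K$ under the assumptions below (Kneip, 1994).

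REMARK A: *Definition (2) covers every divergence that depends only on the difference of the two predictions. It does not cover other Bregman divergences, or an ordering of the covariates estimated from the same response.*

## 4 Efficiency Bounds for the Linear Regression Model

We let $m$ and $r$ depend on $K$, subject to two assumptions:

(A.1) $m=o(r)$.

(A.2) $\log r=o(\log K)$.

REMARK B: *Assumption (A.1) makes the choice of $\hat\jmath$ within a window affordable. Assumption (A.2) makes the allowance negligible whenever the oracle risk grows like a power of $K$. For fixed $m$, the allowance may diverge arbitrarily slowly.*

Our criteria use disjoint windows. Put $B=\lfloor K/m\rfloor$ and $e_k=K-(B-k)m$ for $0\le k\le B$. *Block* $k\ge1$ consists of the indices in $(e_{k-1},e_k]$. Its prediction divergence is

$$D_k=\|\hat{\boldsymbol y}_{e_k}-\hat{\boldsymbol y}_{e_{k-1}}\|_2^2/\sigma^2\sim\chi^2_m(s_k),\qquad s_k=\sum_{e_{k-1}<l\le e_k}\theta_l^2 .$$

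### 4.1 Ordered Signals

Let $\Lambda=\lceil\min(\log\log K,\sqrt{r/m})\rceil$ and $a\in[0,1]$. For $k\ge2\Lambda$, let $t_k$ be the $\Lambda/k$ quantile of $\chi_m^2(ma)$. The *forward criterion at level $a$* is

$$\hat\jmath=e_\kappa,\qquad \kappa=\min\{k\in[2\Lambda,B]: D_k\le t_k\}, \tag{4}$$

with $\kappa=B$ if the set is empty. It is an increasing $m$-step criterion. Define

$$\tau=\frac{\log\log K}{m},\qquad f(\tau)=\begin{cases}2/(2-\tau),&\tau\le1,\\ 2\tau,&\tau\ge1.\end{cases}$$

Our main result is proved in Appendix B.2.

THEOREM 1: *Under Setting A and Assumptions (A.1) and (A.2),*

$$\rho_m(\Theta_\downarrow)=(1+o(1))\,f(\tau).$$

*The bound is attained by (4) with $a=\omega/(\omega+f(\tau)-1)$, where $\omega$ is uniform on $(0,1)$. In particular, an $m$-step criterion can be efficient on $\Theta_\downarrow$ if and only if $m/\log\log K\to\infty$.*

The iterated logarithm has the following explanation. To avoid overfitting, a criterion must be ready to stop on a stretch with $\theta_l^2=a<1$, at each of about $\log K$ scales of model size. Any event in one window that stops it there is at least $e^{-m(b-a)/2}$ times as likely on a stretch with $\theta_l^2=b>1$. These chances accumulate over the scales and cause underfitting unless $b-a$ is at least about $2\tau$.

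### 4.2 Asymptotic Loss Efficiency

Guerrier and Victoria-Feser measure efficiency through convergence in probability of a ratio of losses, following Shao (1997). A bound on the risk could in principle be due to rare events. For increasing criteria, the next theorem shows that the obstruction also holds in probability. Let

$$g(\tau)=\tau+\sqrt{1+\tau^2}.$$

THEOREM 2: *Assume Setting A, (A.1) and (A.2), and fix $\eta\in(0,1)$. For every sequence of increasing $m$-step criteria, there are ordered signals with $R^*\ge K^{1/4}$ such that*

$$\liminf\Pr\Big(L(\hat\jmath)\ge(1-\eta)\,g(\tau)\min_jL(j)\Big)\ge\tfrac12 .$$

*Conversely, (4) with $a=1/g(\tau)$ satisfies*

$$\sup_{\boldsymbol\theta\in\Theta_\downarrow}\Pr\Big(L(\hat\jmath)>(1+\eta)\,g(\tau)\big(\min_jL(j)+r\big)\Big)\to0 .$$

The proof is in Appendix B.3.

### 4.3 Arbitrary Signals

Let $v>0$ solve $v-\log(1+v)=2(\log K)/m$, and put $G_k=(D_k-m(1+v))_+$. The *backward criterion* marks the blocks independently given the data, block $k$ with probability

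$$\pi_k=\frac{G_k}{G_k+e_k}. \tag{5}$$

It returns $\hat\jmath=e_\kappa$, where $\kappa$ is the last marked block, or $0$ if there is none. This is an $m$-step criterion, and Appendix B.4 shows that it is optimal.

THEOREM 3: *Under Setting A and Assumptions (A.1) and (A.2),*

$$\rho_m(\mathbb R^K)=(1+o(1))\max(2,v),$$

*and the backward criterion attains this bound.*

REMARK C: *We have $v\sim2(\log K)/m$ when $m=o(\log K)$. Also, $v\le2$ once $m\ge2(\log K)/(2-\log3)\approx2.22\log K$. Beyond this point, and within the range $m=K^{o(1)}$, further look-ahead gives no first-order gain.*

REMARK D: *The lower bounds also apply to criteria that estimate $\sigma$ from the largest model, through $\omega$. The upper bounds use the known $\sigma$. The criteria (4) and (5) establish sharpness, and we make no claim about their behavior for moderate $K$.*

# Appendices

## A Related Model Selection Methods

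Stopping after a run of small coefficients goes back to Kronmal and Tarter (1968). The unpenalized version of (1) is a form of the quasi-optimality rule for inverse problems. Bauer and Reiß (2008) prove an average-case oracle inequality for that rule, up to a constant factor, on geometrically spaced grids. In our setting such grids have steps of order $K$.

The closest lower bounds that we know are those of Blanchard, Hoffmann and Reiß (2018). They show that rules which read the coefficients in order and stop cannot adapt, because signal can be hidden beyond the stopping index. They also treat stopping rules that know the residual norm. An $m$-step criterion inspects every window before it decides, so it need not be a stopping rule. Moreover, Theorems 1 and 2 concern ordered signals, in which no large coefficient comes late.

Cai (2008) shows that adaptive estimation requires pooling a logarithmic number of coefficients. Our threshold $m(1+v)$ is that of block thresholding: for $m=\log K$, the number $1+v$ is the constant $4.505\ldots$ of Cai (1999). The factor $2\log K$ is also the risk inflation of Foster and George (1994), which is measured against the best of all subsets. Our benchmark is the best nested model, which the $C_p$ matches, so the inflation here is due entirely to the form (2).

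Three ideas in the proofs are borrowed. Counting geometric scales is the usual source of iterated logarithms in sequential lower bounds (Farrell, 1964; Duchi and Haque, 2024). Paying a cost with probability governed by the observed benefit, as in (5), is a device from online algorithms (Meyerson, 2001). The use of Ramsey's theorem to obtain approximate exchangeability is standard.

## B Proofs

We pass to subsequences freely when proving asymptotic inequalities.

### B.1 Preliminary Lemmas

LEMMA A-1: *There is a function $Y\ge0$ of the noise, with $\mathbb EY\le2\sqrt r$, such that $|L(j)-R(j)|\le r^{-1/2}R(j)+Y$ for all $j$.*

PROOF: A random walk started at zero, with steps of mean $-c<0$ and variance $s^2$, has expected supremum at most $s^2/(2c)$ (Kingman, 1962). Apply this to the two walks with steps $\pm(\xi_l^2-1)-r^{-1/2}$. Let $Y$ be the sum of their suprema, and use $j\le R(j)$. □

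Since $r\to\infty$, replacing $L(\hat\jmath)$ by $R(\hat\jmath)$ in (3) changes the ratio $\rho$ of a criterion by $o(1+\rho)$. We make this replacement from now on. As $R(\hat\jmath)\ge J$, every fixed or random signal in $\Theta$ satisfies

$$\Pr(J\ge t)\le\rho\,(\mathbb ER^*+r)/t,\qquad t>0. \tag{A-1}$$

LEMMA A-2: *Suppose that the coordinates are independent and that each event $F_j$ depends only on window $j$. With $H=\sum_j\Pr(F_j)$,*

$$\Pr\Big(\bigcup_jF_j\Big)\ge1-e^{-H/m}\ge\tfrac12\min(1,H/m).$$

PROOF: Some residue class of $j$ modulo $m$ contributes at least $H/m$ to the sum. Its windows are disjoint, so its events are independent. □

### B.2 Proof of Theorem 1

The proof rests on two lemmas, one for each bound.

Say that a coordinate has *level $x$* if $\theta_l=\pm\sqrt x$ with an independent fair sign. Its law $Q_x$ has density $e^{-x/2}\cosh(\sqrt xz)$ with respect to $Q_0$. Hence

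$$Q_x\le e^{(b-x)/2}Q_b\qquad(0\le x\le b). \tag{A-2}$$

Set

$$q=\lceil\log K\rceil,\qquad N=\Big\lfloor\frac{\log K}{4\log q}\Big\rfloor,\qquad \ell_i=\lceil K^{1/4}\rceil q^i,\qquad \bar\ell=\lceil K^{3/4}\rceil,$$

so that $\ell_N\le2\sqrt K$. Given $0<a<1<b$, we define experiments $0,\dots,N$, each a mixture of ordered signals.

- In experiment $0$, all coordinates have level $b$.
- In experiment $i\ge1$, the level is $b$ on $[1,\ell_{i-1}]$, $a$ on $(\ell_{i-1},\ell_i]$, and $0$ afterwards.

Let $p_0=\Pr(J\ge\bar\ell)$ in experiment $0$, and $p_i=\Pr(J>\ell_i-m)$ in experiment $i\ge1$.

LEMMA A-3: *Suppose that $mb=O(\log\log K)$ and that $m(b-a)\le2(1-\eta)\log\log K$ for a fixed $\eta>0$. If the criterion is increasing, or if $\rho(\hat\jmath,\Theta_\downarrow)\le\log K$, then $\max_{i\ge1}p_i\ge p_0-o(1)$.*

PROOF: Take three independent sequences of coordinates, at levels $b$, $a$ and $0$, and one copy of $\omega$. Realize every experiment by splicing these sequences. Let $W_j^b$ and $W_j^0$ be the scores of the sequences at levels $b$ and $0$, and put

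$$U=\min_{j\le\bar\ell-m}W_j^b,\qquad T=\min_{j\ge\bar\ell}W^b_j,\qquad T_0=\min_{j\ge\bar\ell}W_j^0,\qquad S=\min_{j\ge\ell_N}W_j^0 .$$

Then $p_0\le\Pr(T<U)$. With $h=\log\log K$, define

$$t^*(\omega)=\inf\Big\{t:\sum_{j\le\bar\ell-m}\Pr(W_j^b\le t\mid\omega)\ge mh\Big\}.$$

This is finite for large $K$. The sum is right-continuous in $t$, so it is at least $mh$ at $t^*$, and its left limit there is at most $mh$. With Lemma A-2, this gives

$$\Pr(U>t^*)\le e^{-h},\qquad \sum_{j\le\bar\ell-m}\Pr(W^b_j<t^*\mid\omega)\le mh. \tag{A-3}$$

*Step 1: $\Pr(S<U)\ge p_0-o(1)$.*

Suppose first that the criterion is increasing. Given $\omega$, the variable $T_0$ is stochastically smaller than $T$, and both are independent of $U$. Since $S\le T_0$, the claim follows.

Suppose instead that $\rho\le\log K$. For $c\in\{\ell_N+m,\ell_N+2m,\dots\}$ with $c\le2\ell_N$, splice level $b$ on $[1,c]$ with level $0$ afterwards. Let $E_c$ be the event that one of the straddling windows $c-m<j<c$ has score below $t^*$. These ranges of $j$ are disjoint, so (A-2) and (A-3) give

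$$\sum_c\Pr(E_c)\le e^{mb/2}mh=K^{o(1)}.$$

There are at least $K^{1/4}/m-1$ values of $c$. We can therefore fix one with $\Pr(E_c)\to0$.

Let $V$ be the least score over $j\le\bar\ell-m$ in this spliced experiment. Outside $E_c$ we have $V\ge\min(U,t^*,S)$. Therefore

$$p_0\le\Pr(S<U)+\Pr(T<U\le S)\le\Pr(S<U)+\Pr(T<V)+o(1).$$

It remains to show that $\Pr(T<V)\to0$.

In the spliced experiment $R^*\le c\le4\sqrt K$, and $T_0<V$ implies $J>\bar\ell-m$. By (A-1), $\Pr(T_0<V)\le K^{-1/4+o(1)}$. The pair $(\omega,V)$ is independent of all coordinates beyond $\bar\ell$. Put

$$H=\sum_{j\ge\bar\ell}\Pr(W_j^0<V\mid\omega,V).$$

Lemma A-2 gives $\mathbb E\min(1,H/m)\le K^{-1/4+o(1)}$. Hence $H\le K^{-1/5}$ with probability tending to one.

For fixed signs, the log-likelihood ratio of a window at level $b$ against level $0$ has law $\mathcal N(mb/2,mb)$ under the former. It exceeds $(\log K)/10$ with probability $o(1/K)$, because $mb=O(\log\log K)$. Changing measure in each window and summing gives

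$$\Pr(T<V\mid\omega,V)\le K^{1/10}H+o(1).$$

The right side tends to zero in probability, which completes Step 1.

*Step 2: choice of a scale.*

Let $F_i$ be the event that, in experiment $i$, some window with $\ell_{i-1}-m<j\le\ell_i-m$ has score below $t^*$. These windows involve only the levels $a$ and $b$, and the ranges of $j$ are disjoint. By (A-2) and (A-3),

$$\sum_{i=1}^N\Pr(F_i)\le e^{m(b-a)/2}mh\le(\log K)^{1-\eta}mh=o(N).$$

Choose $i$ with $\Pr(F_i)\to0$. On $\{S<U\le t^*\}\setminus F_i$, every window $j\le\ell_i-m$ of experiment $i$ has score at least $U$, while some window $j\ge\ell_N$ has score $S$. Thus $J>\ell_i-m$ on this event. Step 1 and (A-3) give $p_i\ge p_0-o(1)$. □

For the upper bound, fix $\eta>0$ and put $\Delta=2\tau+\eta(1+2\tau)$. Define

$$c_a(x)=\begin{cases}x,&x\le a,\\ \max(1,x),&a<x\le a+\Delta,\\ 1,&x>a+\Delta,\end{cases}\qquad C_a=\sum_lc_a(\theta_l^2).$$

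LEMMA A-4: *Criterion (4) satisfies $\mathbb E(R(\hat\jmath)-C_a)_+=o(C_a+r)$, uniformly in $a\in[0,1]$ and $\boldsymbol\theta\in\Theta_\downarrow$.*

PROOF: Let $j_1$ and $j_2$ count the indices with $\theta_l^2>a+\Delta$ and with $\theta_l^2>a$, respectively. Then $j_1\le j_2\le C_a$. Comparing coordinate by coordinate gives

$$R(\hat\jmath)\le C_a+(\hat\jmath-j_2)_++\sum_{\hat\jmath<l\le j_1}\theta_l^2. \tag{A-4}$$

*Overfitting.* Put $k_a=2\Lambda+\lceil j_2/m\rceil$. Every block $k\ge k_a$ has $s_k\le ma$, so $\Pr(D_k\le t_k)\ge\Lambda/k$. By independence, $\Pr(\kappa>k)\le(k_a/(k+1))^\Lambda$ for $k\ge k_a$. Summing gives $\mathbb E(\kappa-k_a)_+\le k_a/(\Lambda-1)$. Since $\hat\jmath\le(\kappa+1)m$, $\Lambda\to\infty$ and $\Lambda m=o(r)$,

$$\mathbb E(\hat\jmath-j_2)_+\le(2\Lambda+2)m+\frac{mk_a}{\Lambda-1}=o(j_2+r).$$

*Underfitting.* Let $\Psi_x$ be the distribution function of $\chi^2_m(mx)$. A coordinate with $\theta_l^2=x$ is omitted only if the rule stops at a block lying wholly before it. Such a block has $s_k\ge mx$. The last term of (A-4) therefore has mean $o(j_1)$ provided that

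$$x\sum_k\Psi_x(t_k)\to0\quad\text{uniformly in }a\in[0,1]\text{ and }x\ge a+\Delta. \tag{A-5}$$

Put $d=m(x-a)$ and $C_0=1+2/\eta$. Since $x-a\ge\Delta\ge\eta$ and $a\le1$,

$$d\ge2(1+\eta)\log\log K,\qquad m(1+x)\le C_0d.$$

Fix $\delta>0$ with $(1-\delta C_0)(1+\eta)>1$. Below, $c$ and $C$ denote positive constants that depend only on $\eta$.

If $t_k\le\delta m$, then (A-9) gives

$$\Psi_x(t_k)\le e^{-d/2+\delta mx/2}\,\Psi_a(t_k)\le e^{-(1-\delta C_0)d/2}\Lambda/k .$$

These terms sum to at most $\Lambda(\log K)e^{-(1-\delta C_0)d/2}\le\Lambda e^{-cd}$.

If $t_k>\delta m$, then $\Lambda/k>\Psi_a(\delta m)\ge\gamma^m$, where $\gamma=\Pr((1+\xi_1)^2\le\delta)$. Thus $2\Lambda\le k<\Lambda\gamma^{-m}$, and the numbers $\Lambda/k$ over these $k$ sum to at most $C\Lambda m$. Put $\bar t=m(1+a)+\sqrt{12m}$. Chebyshev's inequality gives $\Psi_a(\bar t)\ge1/2$, so $t_k\le\bar t$. By the monotone likelihood ratio property and (A-10), for large $K$,

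$$\frac{\Psi_x(t_k)}{\Lambda/k}\le\frac{\Psi_x(\bar t)}{\Psi_a(\bar t)}\le2\exp\Big(-\frac{(d-\sqrt{12m})^2}{4m(1+2x)}\Big)\le2e^{-cd}.$$

The left side of (A-5) is thus at most $C\Lambda mx\,e^{-cd}\le Cd^2e^{-cd}$, which tends to zero. □

We now combine the two lemmas.

PROOF OF THE LOWER BOUND: We may assume that $\rho\le\log K$ and $\tau\to\tau_0\in[0,\infty]$. The signal $\theta_l\equiv1$ gives $\rho\ge1-o(1)$, which settles $\tau_0=0$.

Take $a$ and $b$ as in Lemma A-3, with $aq\to\infty$. In experiment $0$ we have $R^*=K$, and $J<\bar\ell$ implies $R(\hat\jmath)\ge b(K-\bar\ell-m)$. In experiment $i\ge1$ we have

$$R^*=\ell_{i-1}+a(\ell_i-\ell_{i-1})\sim a\ell_i,$$

and $J>\ell_i-m$ implies $R(\hat\jmath)\ge\ell_i-m$. In all experiments $R^*\ge K^{1/4}$, so $r=o(R^*)$. Consequently

$$(1+o(1))\,\rho\ge\max\Big\{1+(1-p_0)(b-1),\ \ 1+\frac{1-a}{a}\max_{i\ge1}p_i\Big\}. \tag{A-6}$$

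If $0<\tau_0<\infty$, take fixed $0<a<1<b$ with $b-a<2\tau_0$. By Lemma A-3, $(1-p_0)+\max_{i\ge1}p_i\ge1-o(1)$. Hence (A-6) yields

$$\liminf\rho\ge1+\Big(\frac1{b-1}+\frac a{1-a}\Big)^{-1}.$$

Let $(a,b)$ tend to $(1-\tau_0,1+\tau_0)$ if $\tau_0\le1$, and to $(0,2\tau_0)$ otherwise. In both cases the right side tends to $f(\tau_0)$.

If $\tau_0=\infty$, take $b=2(1-\eta)\tau$ and $a=b^{-2}$, and assume that $p_0$ converges. If its limit is zero, the first term in (A-6) is $(1-o(1))b$. Otherwise the second term is of order $b^2$. Letting $\eta\to0$ gives $\rho\ge(1-o(1))2\tau$. □

PROOF OF THE UPPER BOUND: Write $f=f(\tau)$, so that $f\ge\max(1,2\tau)$. The random level $a$ lies in $[0,1/f]$, and $\Pr(a<z)=(f-1)z/(1-z)$ on that interval. For $x\le1$,

$$\mathbb Ec_a(x)=x+(1-x)\Pr(a<x)\le fx .$$

For $x>1$, put $z=x-\Delta$. Then

$$\mathbb Ec_a(x)=1+(x-1)\Pr(a\ge z)\le1+(z+2\tau-1)\Pr(a\ge z)+2\eta f .$$

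We claim that $(z+2\tau-1)\Pr(a\ge z)\le f-1$. This is clear for $z\le0$ and for $z\ge1/f$. In between, $\Pr(a\ge z)=(1-fz)/(1-z)$, and

$$(f-1)(1-z)-(z+2\tau-1)(1-fz)=\begin{cases}(fz+f-2)^2/f,&\tau\le1,\\ fz(z+f-2),&\tau\ge1,\end{cases}$$

which is non-negative. Thus $\mathbb Ec_a(x)\le(1+2\eta)f\min(1,x)$ for all $x\ge0$, and so $\mathbb EC_a\le(1+2\eta)fR^*$. Apply Lemma A-4 conditionally on $a$, and let $\eta\to0$. □

### B.3 Proof of Theorem 2

Write $g=g(\tau)$, so that $g-1/g=2\tau$. Put $b=(1-\eta/2)g$ and $a=1/b$. If $b\le1$, the first claim holds trivially with $\theta_l\equiv1$. Otherwise $\tau$ is bounded away from zero, so $mb=O(\log\log K)$. Also $b-a\le2(1-\eta/2)\tau$ and $aq\to\infty$.

By Lemma A-3, either $1-p_0\ge1/2$ or $p_i\ge1/2-o(1)$ for some $i\ge1$. In the corresponding experiment, the computation before (A-6) gives $R(\hat\jmath)\ge(1-o(1))bR^*$ with probability at least $1/2-o(1)$. Some fixed choice of signs has the same property. Since $R^*\ge K^{1/4}$, Lemma A-1 shows that $\max_j|L(j)/R(j)-1|\to0$ in probability. This proves the first claim.

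For the converse, take $a=1/g$ and apply Lemma A-4 with $\eta/4$ in place of $\eta$. Since $a+2\tau=g$ and $1+2\tau\le2g$,

$$C_a\le\max(1/a,\,a+\Delta)\,R^*\le(1+\eta/2)gR^*.$$

Markov's inequality and Lemma A-1 complete the proof. □

### B.4 Proof of Theorem 3

We begin with a combinatorial lemma.

LEMMA A-5: *For every integer $d\ge1$ and $\gamma\in(0,1)$, there is an $N$ with the following property. If $A\subseteq\{1,\dots,N\}$ is random and $\Pr(i\in A)\le\delta<1$ for all $i$, then some non-random set $S$ of size $d$ satisfies*

$$\Pr(A\cap I=\emptyset)\ge(1-\delta)^{|I|}-2\gamma\qquad\text{for all }I\subseteq S.$$

PROOF: Color each set $I$ of size at most $d$ by $\lfloor\Pr(A\cap I=\emptyset)/\gamma\rfloor$. For large $N$, Ramsey's theorem gives a set $S_1$ of size at least $d^2/\gamma$ within which the color depends only on $|I|$.

Draw $k\le d$ points from $S_1$ uniformly with replacement. By Jensen's inequality, they all miss $A$ with probability at least $(1-\delta)^k$. They are distinct with probability at least $1-\gamma$. Hence some $k$-subset of $S_1$ misses $A$ with probability at least $(1-\delta)^k-\gamma$. All $k$-subsets of $S_1$ have the same color, so any $S\subseteq S_1$ of size $d$ works. □

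PROOF OF THE LOWER BOUND $2$: Suppose that $\rho\le\rho_0<2-2\delta$ along a subsequence, for a fixed $\delta\in(0,1/4)$. Fix an integer $d\ge1/\delta$ and $\gamma\in(0,1)$, and take $N$ from Lemma A-5 for sets of size $2d$.

For large $K$, choose sites $l_1<\dots<l_N$ in $[(1-\delta)K+m,K]$, more than $2m$ apart. For $S\subseteq\{1,\dots,N\}$, let $\boldsymbol\theta^S$ equal $\sqrt{\delta K}$ at the sites $l_i$ with $i\in S$, and zero elsewhere. Use the same noise and the same $\omega$ for all these signals, and let $J^S$ be the winning window.

By (A-1), the event $\Omega=\{J^\emptyset+m<l_1\}$ has probability tending to one. Let $A$ be the set of $i$ for which window $J^{\{i\}}$ contains $l_i$. Each window contains at most one site, and on $\Omega$ the score of window $J^\emptyset$ is the same under all the signals. Thus, on $\Omega$:

- if $S\cap A=\emptyset$, then $J^S=J^\emptyset$;
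- otherwise, window $J^S$ contains a site $l_i$ with $i\in S\cap A$.

Under $\boldsymbol\theta^{\{i\}}$ we have $R^*=\delta K$, and $i\in A$ implies $R(\hat\jmath)\ge(1-\delta)K$. Hence

$$\delta+(1-2\delta)\Pr(i\in A)\le\rho_0\delta+o(1),$$

which gives $\Pr(i\in A)\le\delta$ for large $K$.

Take $S=\{i_1>\dots>i_{2d}\}$ from Lemma A-5. Let $X$ be the length of the initial run of $i_1,i_2,\dots$ outside $A$. Consider the signal $\boldsymbol\theta^S$ on the event $\Omega$. If $X<2d$, then $\hat\jmath\ge(1-\delta)K$ and at least $X$ sites of $S$ are omitted. If $X=2d$, all are omitted, and $R(\hat\jmath)\ge2d\delta K\ge K+d\delta K$. In both cases,

$$R(\hat\jmath)/K\ge1-\delta+\delta\min(X,d).$$

Since $R^*\le K$, taking expectations and limits gives

$$\rho_0\ge1-\delta+\delta\sum_{k=1}^d\big((1-\delta)^k-2\gamma\big).$$

Letting $\gamma\to0$ and then $d\to\infty$ yields $\rho_0\ge2-2\delta$, a contradiction. □

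PROOF OF THE LOWER BOUND $v$: We may assume that $v\ge2$ and $\rho\le v$, so that $mv=O(\log K)$. Fix $\eta\in(0,1)$, and put $\alpha=1-\eta$ and $\ell=\lceil\eta K\rceil$.

Let $\theta_l=0$ for $l\le\ell$. Under three laws $P_0$, $P_1$ and $P_\alpha$, the remaining $Z_l$ are independent with densities $\varphi_0$, $\varphi_1$ and $\varphi_\alpha\propto\varphi_0^{1-\alpha}\varphi_1^\alpha$, respectively. Here $\varphi_0$ is standard normal, and $\varphi_1$ is chosen as follows.

- If $v\to\infty$, take $\theta_l=\sqrt b$ under $P_1$, with $b=2(1-\eta)(\log K)/m$. Then $P_\alpha$ corresponds to $\theta_l=\sqrt{b_\alpha}$, where $b_\alpha=\alpha^2b$.
- If $v$ is bounded, take independent $\theta_l\sim\mathcal N(0,b)$ under $P_1$, with $b=(1-\eta)v$. Then $P_\alpha$ corresponds to $\theta_l\sim\mathcal N(0,b_\alpha)$, where $b_\alpha=\alpha b/(1+\eta b)$.

The Kullback–Leibler divergence $\mathrm{KL}=\int\varphi_1\log(\varphi_1/\varphi_0)$ equals $b/2$ in the first case and $(b-\log(1+b))/2$ in the second. In both cases $m\,\mathrm{KL}\le(1-\eta)\log K$, by convexity in the second.

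Jensen's inequality gives $\int\varphi_0^{1-\alpha}\varphi_1^\alpha\ge e^{-(1-\alpha)\mathrm{KL}}$. Let $\mathcal G$ be generated by $\omega,Z_1,\dots,Z_\ell$. By Hölder's inequality, every event $F$ determined by $\mathcal G$ and at most $m$ further coordinates satisfies

$$P_\alpha(F)\le\big(K^{1-\eta}P_0(F)\big)^{1-\alpha}P_1(F)^\alpha. \tag{A-7}$$

For $j>\ell-m$, let $F_j=\{W_j<\min_{i\le\ell-m}W_i\}$. The union of these events is $\{J>\ell-m\}$. The probability $P_1(F_j)$ is unchanged if the signal is set to zero outside window $j$, and the resulting signal has $\mathbb ER^*\le mb$. So (A-1) gives, uniformly in $j$,

$$P_1(F_j)\le K^{-1+o(1)},\qquad P_0\Big(\bigcup_jF_j\Big)\le K^{-1+o(1)}.$$

Put $H=\sum_jP_0(F_j\mid\mathcal G)$, which has the same distribution under the three laws. Lemma A-2 gives $\mathbb E\min(1,H/m)\le K^{-1+o(1)}$. Hence $\Pr(H>m)\to0$ and

$$\sum_jP_0(F_j,\,H\le m)\le K^{-1+o(1)}.$$

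By (A-7) and Hölder's inequality for sums,

$$\sum_jP_\alpha(F_j,\,H\le m)\le K^{-\eta(1-\alpha)+o(1)}\to0 .$$

Under $P_\alpha$, therefore, $\hat\jmath\le\ell$ with probability tending to one. On this event,

$$R(\hat\jmath)\ge\|\boldsymbol\theta\|_2^2=(1+o_p(1))(1-\eta)Kb_\alpha .$$

As $R^*\le K$, we obtain $\rho\ge(1-\eta-o(1))b_\alpha$. In both cases, $b_\alpha/v$ tends to one as $K\to\infty$ and then $\eta\to0$. □

PROOF OF THE UPPER BOUND: Put $M=\max(2,v)$ and fix $\eta\in(0,1)$. Let $e_{k^*}$ be the first block endpoint at or after a minimizer of $R$, so that $R(e_{k^*})\le R^*+m$.

*Blocks after $k^*$.* Let $\chi\sim\chi^2_m$. Using $z_+\le e^{tz-1}/t$ with $t=v/(2+2v)$, and the definition of $v$, we get

$$\mathbb E(\chi-m(1+v))_+\le(1+1/v)/K\le2m/K.$$

The last step uses $mv\ge2\log K\ge1$. The variable $D_k$ stochastically dominates $\chi$, and their means differ by $s_k$. Hence $e_k\mathbb E\pi_k\le\mathbb EG_k\le s_k+2m/K$. Summing gives

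$$\mathbb E[e_\kappa;\,\kappa>k^*]+\sum_{k>k^*}s_k\le2\sum_{k>k^*}s_k+2. \tag{A-8}$$

*Blocks up to $k^*$.* Write $D_k=s_k+2\sqrt{s_k}\zeta+\chi$, with $\zeta\sim\mathcal N(0,1)$ and $\chi\sim\chi_m^2$. Then

$$(1-\eta)s_k-G_k\le mv+|m-\chi|+\zeta^2/\eta .$$

The right side has mean at most $w=mv+\sqrt{2m}+1/\eta$. Since $mM\to\infty$, we have $w\le(1+o(1))mM$. Multiply by $1-\pi_k$ and use $G_k(1-\pi_k)=e_k\pi_k$ to obtain

$$(1-\eta)s_k\,\mathbb E(1-\pi_k)\le w+e_k\mathbb E\pi_k .$$

The marks are independent, so multiplying by $\Pr(\kappa\le k)$ gives

$$(1-\eta)s_k\Pr(\kappa<k)\le w\Pr(\kappa\le k)+e_k\Pr(\kappa=k).$$

Sum over $1\le k\le k^*$ and use $e_\kappa+m(k^*-\kappa)=e_{k^*}$:

$$\begin{aligned}(1-\eta)\,\mathbb E\Big[e_\kappa+\sum_{\kappa<k\le k^*}s_k;\ \kappa\le k^*\Big]&\le\mathbb E\big[2e_\kappa+w(k^*-\kappa+1);\ \kappa\le k^*\big]\\&\le(1+o(1))M(e_{k^*}+m).\end{aligned}$$

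Together with (A-8), this gives $(1-\eta)\mathbb ER(\hat\jmath)\le(1+o(1))M(R^*+2m)+2$, uniformly in $\boldsymbol\theta$. Use (A.1) and let $\eta\to0$. □

## C Basic Results on the Noncentral Chi-Square Distribution

The law $\chi_m^2(s)$ has mean $m+s$ and variance $2m+4s$. The family has monotone likelihood ratio (Lehmann and Romano, 2005, Chapter 7). It therefore increases stochastically with $s$, and $\Psi_x(t)/\Psi_a(t)$ is non-decreasing in $t$ when $x\ge a$.

Its density at $t$ with respect to $\chi^2_m(0)$ is

$$e^{-s/2}\sum_{i\ge0}\frac{(st/4)^i\,\Gamma(m/2)}{i!\,\Gamma(m/2+i)}\ \in\ \big[e^{-s/2},\,e^{-s/2+st/(2m)}\big]. \tag{A-9}$$

If $D\sim\chi_m^2(s)$ and $t\ge0$, then

$$\mathbb Ee^{-tD}=(1+2t)^{-m/2}e^{-st/(1+2t)}\le e^{-t(m+s)+t^2(m+2s)}.$$

Chernoff's bound then gives, for $z\ge0$,

$$\Pr(D\le m+s-z)\le\exp\Big(-\frac{z^2}{4(m+2s)}\Big). \tag{A-10}$$
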